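# Black-Box Vulnerability of Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble answers each input with one randomly drawn member. Such ensembles have been broken by attacks that read the gradients of every member. A deployed ensemble, however, reveals only a label, and does not say which member produced it. *How much robustness does it gain by keeping its members secret?* We answer this question for ensembles of $M$ binary linear classifiers in $D$ dimensions. At a point that every member classifies correctly, we give an efficient label-only attack (LORE) that attains nearly half of the optimal white-box error with $\tilde O(D\min\{M,D\})$ queries. It enlarges the radius by a constant factor in $\ell_2$ and a logarithmic factor in $\ell_\infty$. The number of queries is optimal up to logarithms, and improving the factor one half takes $e^{\Omega(\sqrt D)}$ queries. We then determine the effect of a small clean error $\eta$. In $\ell_2$, the query complexity for ensembles of unrestricted size is $D^{\Theta(1)}e^{\Theta(\sqrt{\eta D})}$. Adding members therefore buys at most a factor $\tilde O(D)$ in queries, whereas occasional mistakes on the clean input can buy a superpolynomial factor.

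## 1. Introduction

Modern classifiers can be fooled by small perturbations of their inputs, and many defenses against such perturbations make inference more expensive. Randomized ensembles (Pinot et al., 2020) avoid this cost. They store many models but run only one, chosen at random, on each input.

Dbouk & Shanbhag (2022) showed that the reported robustness of these ensembles came from a weak evaluation. They call an attack *consistent* if it fools at least one member whenever this is possible and all members classify the clean input correctly. For binary linear members, they proved that projected gradient descent on the expected loss is inconsistent, and that their attack ARC, which treats the members one at a time, is consistent.

ARC needs to see the members. An adversary facing a deployed ensemble sees one bit from an anonymous member per query. It can therefore measure only an average over the ensemble, and averaging is what made the earlier attack fail. If the ensemble is large, most members will never answer even one query. This leads to the following question:

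<p align="center"><i>How much robustness does a randomized ensemble gain by keeping its members secret?</i></p>

We answer it in the linear model of Dbouk & Shanbhag, with $M$ members in dimension $D$. Our contributions are as follows.

- We give the **L**abel-**O**nly attack on **R**andomized **E**nsembles (**LORE**). If all members classify the clean input correctly, LORE attains nearly half of the optimal white-box error with $\tilde O(D\min\{M,D\})$ queries. Its radius is larger by a constant factor in $\ell_2$ and a logarithmic factor in $\ell_\infty$. It needs no assumption on margins, separation or sampling probabilities (Theorem 5.1).
- We prove that this number of queries is optimal up to logarithms for every $M$ and $D$, and that the factor one half is optimal (Theorems 4.1 and 4.2).
- We determine the role of the hypothesis that all members are correct. If a small fraction $\eta$ of them may be wrong, the $\ell_2$ query complexity for unrestricted $M$ is $D^{\Theta(1)}e^{\Theta(\sqrt{\eta D})}$. It is polynomial exactly when $\eta=O(\log^2D/D)$ (Corollary 5.3).

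These results identify when a failed black-box attack can be evidence that a randomized ensemble is robust.

## 2. Background and Related Work

**Attacks on Randomized Ensembles**: Optimally attacking a known mixture of linear classifiers is NP-hard (Perdomo & Singer, 2019; Gnecco-Heredia et al., 2025). ARC is guaranteed to fool one member. The lattice climber attack of Gnecco-Heredia et al. (2025) fools an inclusion-maximal set of members. Both are white-box attacks that keep the original radius, and neither guarantee compares the error attained with the optimum. Dbouk & Shanbhag (2023) study the white-box limits and the training of these ensembles.

**Evasion with Queries**: Lowd & Meek (2005) showed how to evade a deterministic linear classifier with polynomially many label queries, and Nelson et al. (2012) treated convex-inducing classifiers. Nelson et al. (2011) raised the evasion of randomized classifiers as an open problem. Vorobeychik & Li (2014) studied randomization against reverse engineering, and Simon-Gabriel et al. (2021) gave a practical attack on probabilistic classifiers. Qin et al. (2021) bounded the convergence of zeroth-order attacks to stationary points under input noise. Głuch & Urbanke (2021) proved query lower bounds from the entropy of decision boundaries.

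Our oracle is also that of Gandikota et al. (2020). They recover $M$ homogeneous $k$-sparse members with $\tilde O(M^6k^3)$ queries under a separation assumption, which Polyanskii (2021) relaxes. The cost of recovering the members must grow with $M$. To our knowledge, no earlier label-only attack has a global guarantee at a polynomial cost independent of $M$, and no tight bound was known.

**Techniques**: Rounding a covariance matrix by Gaussian sampling is standard (e.g., Luo et al., 2007), as is estimating gradients by Gaussian smoothing (Nesterov & Spokoiny, 2017). LORE borrows from the noisy power method (Hardt & Price, 2014), its use in bandits (Huang et al., 2021), and filtering with matrix powers (Diakonikolas et al., 2022). The new difficulty is that our matrix can be applied accurately only to vectors that already influence it. Our first lower bound uses an information inequality of Blanc (2023). The second hides a direction, as do Diakonikolas et al. (2017) and Bubeck et al. (2019).

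## 3. Preliminaries

### 3.1 Problem Setup

A randomized ensemble classifier (REC) consists of binary linear classifiers (BLCs) $f_i(x)=w_i^Tx+b_i$, $i\in[M]$, on $\mathbb R^D$, together with a probability vector $\alpha$. On each input it draws a fresh index $i\sim\alpha$ and returns $1$ if $f_i>0$, and $-1$ otherwise.

Fix a labeled point $(x,y)$ that lies on no member's decision boundary, and a norm $p\in\{2,\infty\}$. We scale the input space so that the perturbation radius is $1$. Let $L$ be the expected accuracy, and put

$$\mathrm{err}(\delta)=1-L(x+\delta,y,\alpha),\qquad \mathrm{opt}=\max_{\|\delta\|_p\le1}\mathrm{err}(\delta).$$

We call $\mathrm{err}(0)$ the *clean error*, and we call the REC *unanimous* if $\mathrm{err}(0)=0$.

A *label-only attack* knows $(x,y)$ but not the REC. It adaptively queries points of $\mathbb R^D$, sees the returned labels, and outputs a perturbation. It may be randomized.

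**Definition 3.1.** An attack is *$(\kappa,\gamma)$-consistent* on a class of RECs if, on every REC in the class, its output $\delta$ satisfies

$$\|\delta\|_p\le\kappa\qquad\text{and}\qquad\mathbb E[\mathrm{err}(\delta)]\ge\tfrac12\,\mathrm{opt}-\gamma.$$

This is a quantitative counterpart of consistency. It allows a radius slack $\kappa\ge1$, but it is not satisfied by fooling one member out of many. Plain Gaussian noise would need a slack of order $\sqrt D$.

Throughout, $0<\gamma\le1/10$ and $m=\min\{M,D\}$. The letters $c$ and $C$ denote positive absolute constants. We also fix a *low-pass kernel*: a real, even Schwartz function $K$ whose transform $\hat K(\omega)=\int K(t)e^{\mathrm i\omega t}dt$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$.

### 3.2 Probing an Ensemble

Put $a_i=-w_i/f_i(x)$, so that $f_i(x+\delta)=f_i(x)(1-a_i^T\delta)$. Up to ties, member $i$ changes its label exactly when $a_i^T\delta>1$. Let $\sigma_i=1$ if member $i$ is correct at $x$, and $\sigma_i=-1$ otherwise.

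The one-query procedure $\mathsf{Probe}(z)$ draws $\tau\in\mathbb R$ with density $\frac12|\tau|e^{-\tau^2/2}$ and queries $x+z/\tau$. It returns $1$ if the label is wrong, and $0$ otherwise. Integrating over $\tau$ gives

$$\mathbb E[\mathsf{Probe}(z)]=\mathrm{err}(0)+\frac12\sum_i\alpha_i\sigma_i\left(1-e^{-(a_i^Tz)^2/2}\right).\tag{1}$$

For a matrix $S\succeq0$, write $s_i=a_i^TSa_i$ and $h(s)=1-(1+s)^{-1/2}$. If $z\sim\mathcal N(0,S)$, the bracket in (1) has mean $h(s_i)$. We define

$$G(S)=\sum_{\sigma_i=1}\alpha_ih(s_i),\qquad W(S)=\nabla G(S)=\sum_{\sigma_i=1}\alpha_ih'(s_i)\,a_ia_i^T.$$

Although $\mathrm{err}$ is a step function of the perturbation, $G$ is a concave function of its covariance. Both of our attacks construct a small $S$ for which $G(S)$ is large. They finish with $\mathsf{Round}(S)$, which draws $z\sim\mathcal N(0,S)$ and $\tau$ as above. It outputs $z/\tau$ if $\|z/\tau\|_p\le\kappa$, and $0$ otherwise.

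We measure $S$ by $|S|_2=\operatorname{tr}S$ or $|S|_\infty=\max_kS_{kk}$. Then $\mathbb E\|z\|_p^2\le c_p|S|_p$, where $c_2=1$ and $c_\infty=4\ln(2D)$.

## 4. Limitations of Label-Only Attacks

We begin with what secrecy can achieve. The results of this section hold for both norms and allow the attacker unlimited computation. All proofs are in Appendix A.

### 4.1 The Cost of Many Members

One answer from an anonymous member reveals only $O(1/M)$ nats about an ensemble of independent members. A successful perturbation against a suitable random ensemble must contain $\Omega(D/\kappa^2)$ nats. This gives our first bound.

**Theorem 4.1 (Many Members).** *Every attack that is $(\kappa,1/10)$-consistent on unanimous RECs with at most $M$ members needs at least*

$$\frac{D}{400\kappa^2}\min\left\{M,\left\lfloor\frac{D}{320\kappa^2}\right\rfloor\right\}$$

*queries.*

### 4.2 Masking by Clean Errors

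Members that are wrong at $x$ enter (1) with a negative sign. A few of them, if they are very sensitive along the vulnerable direction, can cancel the signal from all the others.

**Theorem 4.2 (Masking).** *Consider any attack that makes $N$ queries.*

*(a) Let $0<\eta\le\gamma$, and suppose that the output has norm at most $\kappa$. There is an REC with clean error at most $\eta$ and $\mathrm{opt}\ge1-4\gamma$ on which*

$$\mathbb E[\mathrm{err}(\delta)]\le2\gamma+3(N+1)\,e^{-c\gamma\sqrt{\eta D}/\kappa}.$$

*(b) Whatever the norm of the output, there is a unanimous REC with $\mathrm{opt}\ge1-4\gamma$ on which*

$$\mathbb E[\mathrm{err}(\delta)]\le\tfrac12+\gamma+3(N+1)\,e^{-c\gamma^{3/2}\sqrt D}.$$

By part (a), an ensemble with almost no robustness can appear almost perfectly robust. Part (b) shows that the factor $1/2$ in Definition 3.1 is the best that polynomially many queries can achieve.

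## 5. The LORE Algorithm

We now show that the obstacles of Section 4 are essentially the only ones.

### 5.1 Unanimous Ensembles

If $W(S)$ is small in every admissible direction, then $G(S)$ is at least about $\mathrm{opt}$. LORE shrinks $W(S)$ by adding its leading directions to $S$. It finds these directions by power iteration, using the following estimate of $W(S)z$.

The procedure $\mathsf{Mult}(S,z)$ averages $n$ independent copies of

$$X=-\rho\,\|K'\|_1\operatorname{sgn}(K'(\theta))\;\mathsf{Probe}(g+\theta z/\rho)\;S^{-1}g,$$

where $g\sim\mathcal N(0,S)$ and $\theta$ has density $|K'|/\|K'\|_1$.

This estimate is accurate only if each $|a_i^Tz|$ is not much larger than $\sqrt{1+s_i}$. Ordinary power iteration can violate this condition. LORE therefore adds the covariance of each iterate to $S$ *before* multiplying again. The matrix $W(S)$ then changes at every step, but it only decreases, and we prove that power iteration still works under such changes.

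LORE maintains matrices $S_j$ and positive diagonal matrices $Q_j$. Write $\Sigma_j=(\beta/m)Q_j^{-1}$. The procedure $\mathsf{Cov}(t)$ makes $\Lambda$ fresh, independent runs of

$$d_0=0,\qquad d_{j+1}=Q_{j+1}^{-1}\,\mathsf{Mult}(S_j,\,d_j+\xi_j),\qquad\xi_j\sim\mathcal N(0,\Sigma_j),\qquad0\le j<t,$$

and returns the average of $d_td_t^T$. The parameters are

$$J=\left\lceil\log_{4/3}\frac{32D}{\gamma^3}\right\rceil,\qquad\beta=\frac{\gamma}{100J},\qquad T=\left\lceil\log_2\frac{21m}{\beta}\right\rceil,$$

$$\Lambda=\left\lceil C_1\ln\frac D\gamma\right\rceil,\qquad\rho=10\Lambda\sqrt T,\qquad n=\left\lceil\frac{3200\|K'\|_1^2\,\Lambda\rho^2mD}{\beta^2}\right\rceil,$$

where $C_1$ is a large absolute constant.

> **Algorithm 1: The LORE Algorithm**
>
> 1. Set $S\leftarrow D^{-2/p}I$, $\;S^{\rm out}\leftarrow S$, $\;Q\leftarrow D^{2/p}I$ and $\lambda\leftarrow D$.
> 2. Repeat the following *phase* $J$ times.
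>    - Set $Q_0\leftarrow\frac12Q+\frac\lambda8D^{2/p-1}I$, $\;S_0\leftarrow S+\Sigma_0$ and $B\leftarrow212T/\lambda$.
>    - For $t=1,\dots,T$:
>      - Set $Q_t\leftarrow Q_{t-1}$.
>      - If $p=\infty$, compute $\hat V_t'\leftarrow\mathsf{Cov}(t)$ and multiply each $[Q_t]_{kk}$ by $\max\{1,([\hat V_t']_{kk}/B)^{1/2}\}$.
>      - Compute $\hat V_t\leftarrow\mathsf{Cov}(t)$.
>      - Set $S_t\leftarrow S_{t-1}+\hat V_t/T$ and $S^{\rm out}\leftarrow S^{\rm out}+\hat V_t/T$.
>    - Set $S\leftarrow S_T$, $\;Q\leftarrow Q_T$ and $\lambda\leftarrow3\lambda/4$.
> 3. Output $\mathsf{Round}(S^{\rm out})$.

The noise $\Sigma_0$ is used for probing but is left out of $S^{\rm out}$. It can therefore be large when there are few members, which lowers the cost from $D^2$ to $Dm$.

**Theorem 5.1 (Consistency).** *Let $\kappa\ge C\gamma^{-2}$ if $p=2$, and $\kappa\ge C\gamma^{-2}\ln(D/\gamma)$ if $p=\infty$. Then LORE is $(\kappa,\gamma)$-consistent on unanimous RECs with at most $M$ members. It makes*

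$$O\!\left(D\min\{M,D\}\,\gamma^{-2}\ln^{10}(D/\gamma)\right)$$

*queries, and uses $\mathrm{poly}(D/\gamma)$ real operations and samples from fixed distributions.*

By Theorem 4.1, for fixed $\gamma$ and these values of the slack, the query complexity is $\tilde\Theta(D\min\{M,D\})$. It grows linearly with the number of members up to $M=D$, and then stops growing.

### 5.2 Ensembles with Clean Errors

When some members are wrong, the signed sum in (1) is no longer concave in the covariance. We then score a direction by a *bounded* polynomial of each member's sensitivity, in place of its square. The wrong members can change this score by at most $\eta$. A polynomial of degree about $\sqrt{\eta D}/\kappa$ suffices, and the score can be estimated at a cost exponential in the degree.

**Theorem 5.2 (Clean Errors).** *Let $0\le\eta\le\gamma^3/40$ and $\kappa\ge26\sqrt{c_p}/\gamma^2$. There is an attack that is $(\kappa,\gamma)$-consistent on all RECs with clean error at most $\eta$, and that makes at most*

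$$(D/\gamma)^C\exp\!\left(\frac{C\sqrt{c_p\,\eta D}}{\gamma^2\kappa}\right)$$

*queries.*

**Corollary 5.3 (Query Complexity).** *Let $p=2$, fix $\gamma$, and let $D$ be sufficiently large. Suppose that $0\le\eta\le\gamma^3/40$ and $26\gamma^{-2}\le\kappa\le D^{1/4}$. Let $N^*$ be the least number of queries needed for $(\kappa,\gamma)$-consistency on all RECs with clean error at most $\eta$. Then*

$$\ln N^*=\Theta\!\left(\ln D+\frac{\sqrt{\eta D}}{\kappa}\right),$$

*with constants that depend only on $\gamma$.*

For $p=\infty$, the exponents in Theorems 4.2(a) and 5.2 agree up to a factor $O(\sqrt{\log D})$.

### 5.3 Practical Considerations

If $M$ is unknown, LORE can be run with $m=D$. Since the resulting bounds do not involve $M$, the proofs also apply to continuous distributions over BLCs. These include input noise, weight noise, dropout and random affine preprocessing applied to a linear model.

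Our attacks query outside the perturbation ball. This is necessary even for one BLC, whose errors may occupy an exponentially small part of the ball. We do not impose pixel bounds on the queries. The constants and logarithmic factors are not optimized, and we report no experiments. Theorem 5.2 bounds queries only, since its attack searches an exponentially large net.

## 6. Conclusion

We have determined how many labels are needed to attack a secret randomized ensemble of binary linear classifiers. At unanimous points the answer is $\tilde\Theta(D\min\{M,D\})$. Averages over the ensemble thus contain enough information for a reliable attack, and diversity among the members cannot prevent it. A clean error of order $\log^2D/D$ marks the point beyond which a vulnerability can be hidden from every attack that makes polynomially many queries at constant $\ell_2$ slack.

We leave open whether the slack can be brought close to $1$, and how far the upper bounds extend to multiclass or nonlinear members.

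## References

- Blanc, G. Subsampling suffices for adaptive data analysis. *STOC*, 2023. Full version: arXiv:2302.08661.
- Bubeck, S., Lee, Y. T., Price, E., and Razenshteyn, I. Adversarial examples from computational constraints. *ICML*, 2019.
- Dbouk, H. and Shanbhag, N. R. Adversarial vulnerability of randomized ensembles. *ICML*, 2022.
- Dbouk, H. and Shanbhag, N. R. On the robustness of randomized ensembles to adversarial perturbations. *ICML*, 2023.
- Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J., and Tian, K. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.
- Gandikota, V., Mazumdar, A., and Pal, S. Recovery of sparse linear classifiers from mixture of responses. *NeurIPS*, 2020.
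- Głuch, G. and Urbanke, R. Query complexity of adversarial attacks. *ICML*, 2021.
- Gnecco-Heredia, L., Negrevergne, B., and Chevaleyre, Y. Lattice climber attack: Adversarial attacks for randomized mixtures of classifiers. arXiv:2506.10888, 2025.
- Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.
- Huang, B. et al. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- Lowd, D. and Meek, C. Adversarial learning. *KDD*, 2005.
- Luo, Z.-Q., Sidiropoulos, N. D., Tseng, P., and Zhang, S. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.*, 2007.
- Nelson, B., Rubinstein, B. I. P., Huang, L., Joseph, A. D., and Tygar, J. D. Classifier evasion: Models and open problems. *LNCS* 6549, 2011.
- Nelson, B. et al. Query strategies for evading convex-inducing classifiers. *JMLR*, 13:1293–1332, 2012.
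- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Perdomo, J. C. and Singer, Y. Robust attacks against multiple classifiers. arXiv:1906.02816, 2019.
- Pinot, R., Ettedgui, R., Rizk, G., Chevaleyre, Y., and Atif, J. Randomization matters. How to defend against strong adversarial attacks. *ICML*, 2020.
- Polyanskii, N. On learning sparse vectors from mixture of responses. *NeurIPS*, 2021.
- Qin, Z., Fan, Y., Zha, H., and Wu, B. Random noise defense against query-based black-box attacks. *NeurIPS*, 2021.
- Simon-Gabriel, C.-J., Sheikh, N. A., and Krause, A. PopSkipJump: Decision-based attack for probabilistic classifiers. *ICML*, 2021.
- Vorobeychik, Y. and Li, B. Optimal randomized classification in adversarial settings. *AAMAS*, 2014.

## A. Proofs

We write $\|u\|_A^2=u^TAu$. The variable $Z$ is standard normal, and $\Phi$ is its distribution function.

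### A.1 Two Basic Lemmas

Let $\delta^*$ attain $\mathrm{opt}$. Let $I^*$ be the set of members that are correct at $x$ and wrong at $x+\delta^*$, so that $a_i^T\delta^*\ge1$ for $i\in I^*$. Put

$$U(S)=\sum_{i\in I^*}\alpha_i(1+s_i)^{-3/2}.$$

**Lemma A.1.** *Let $0\prec S\preceq S'$.*

1. *The output of $\mathsf{Round}(S)$ has expected error at least $\frac12(\mathrm{err}(0)+G(S))-c_p|S|_p/(2\kappa^2)$.*
2. *$\mathrm{err}(0)+G(S)\ge\mathrm{opt}-U(S)^{1/3}$, and $U(S)\le2\|\delta^*\|^2_{W(S)}$.*
3. *$W(S')\preceq W(S)\preceq\frac12S^{-1}$, and*

$$\operatorname{tr}\big(W(S')(S'-S)\big)\le G(S')-G(S)\le\operatorname{tr}\big(W(S)(S'-S)\big).$$

*Proof.* By (1), the expected error of $z/\tau$ is at least $\mathrm{err}(0)+\frac12G(S)-\frac12\mathrm{err}(0)$. This perturbation is rejected with probability $\Pr\{|\tau|<\|z\|_p/\kappa\}\le\mathbb E\|z\|_p^2/(2\kappa^2)$. This proves part 1.

We have $\sum_{I^*}\alpha_i\ge\mathrm{opt}-\mathrm{err}(0)$, and Hölder's inequality gives $\sum_{I^*}\alpha_i(1+s_i)^{-1/2}\le U(S)^{1/3}$. Together with $h'(s)=\frac12(1+s)^{-3/2}$ and $a_i^T\delta^*\ge1$, this proves part 2.

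Part 3 follows termwise from the concavity of $h$ and from $(a_i^Tu)^2\le s_i\|u\|^2_{S^{-1}}$. ∎

**Lemma A.2.** *Let $\mu$ be a distribution over BLCs, and let $\hat\mu$ be the uniform REC on $M'$ independent draws from $\mu$. For an attack with $N$ queries, the expected error against $\hat\mu$, averaged over the draws, is within $(N+1)^2/M'$ of the expected error against $\mu$.*

*Proof.* Add one final query at the output. The expected error is the probability that this query is misclassified. The $N+1$ indices sampled by $\hat\mu$ are distinct except with probability at most $(N+1)^2/M'$. Given that they are distinct, the answering members are independent draws from $\mu$. ∎

### A.2 Proof of Theorem 4.1

In this subsection and the next, we rescale the $\ell_\infty$ ball to have radius $D^{-1/2}$. For either norm, the perturbation ball then contains $\mathcal U=\{\pm D^{-1/2}\}^D$ and lies in the Euclidean unit ball.

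We use the following case of the mutual information theorem in the full version of Blanc (2023).

**Lemma A.3 (Blanc).** *Let $a_1,\dots,a_k$ be i.i.d. An analyst adaptively chooses $N$ Boolean functions, and each is evaluated at $a_i$ for a fresh uniform index $i$. The mutual information between $(a_1,\dots,a_k)$ and the answers is at most $4N/k$.*

*Proof of Theorem 4.1.* Let $k=\min\{M,\lfloor D/(320\kappa^2)\rfloor\}$. We may assume that $k\ge1$. Take the uniform unanimous REC with independent $a_1,\dots,a_k\sim\mathcal N(0,s^2I)$, where $s^2=16k/D$.

Put $u=D^{-1/2}\operatorname{sgn}(\sum_ia_i)\in\mathcal U$. By symmetry among the members,

$$\mathbb E[a_1^Tu]=\frac{\mathbb E\|\sum_ia_i\|_1}{k\sqrt D}=s\sqrt{\frac{2D}{\pi k}}>3.$$

The coordinates contribute independently to $a_1^Tu$, so its variance is at most $s^2$. Chebyshev's inequality gives $\mathbb E[\mathrm{opt}]\ge1-s^2/4\ge0.98$. A $(\kappa,1/10)$-consistent attack therefore has average error at least $0.39$.

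Put $A=1/(2s^2\kappa^2)=D/(32k\kappa^2)\ge10$. A fixed $\delta$ with $\|\delta\|_2\le\kappa$ fools the members independently, each with probability at most $e^{-A}$. Hence $\mathbb E\,e^{Ak\,\mathrm{err}(\delta)}\le2^k$.

Now fix the internal randomness of the attack, so that its output is a function of the answers. We apply the Donsker–Varadhan inequality to the joint law of the REC and the output, relative to the product of their marginals. Using Lemma A.3 and averaging over the internal randomness, we get

$$0.39Ak\le4N/k+k\ln2\le4N/k+0.07Ak.$$

Thus $N\ge0.08Ak^2=kD/(400\kappa^2)$. ∎

### A.3 Proof of Theorem 4.2

**The construction.** Let $\nu$ put mass $1-\gamma$ at $2$ and mass $\gamma$ at $-2(1-\gamma)/\gamma$. It has mean zero and second moment at most $4/\gamma$. Define

$$R^2=\frac{2\|K''\|_1}{\gamma\eta},\qquad K_R(t)=\frac{K(t/R)}R,\qquad\psi=\nu*K_R-K_R.$$

Then $\int\psi=0$. Since $\nu$ has mean zero, Taylor's formula in $L^1$ gives

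$$q:=\|\psi\|_1\le\frac12\cdot\frac4\gamma\cdot\frac{\|K''\|_1}{R^2}=\eta.$$

Let $s=\sqrt\gamma/\kappa$. Given $u\in\mathcal U$ and $b\ge0$, draw a member as follows.

- With probability $1/(1+q)$, draw $t\sim\nu$ and call the member *upright*.
- Otherwise draw $t$ with density $|\psi|/q$. Call the member *upright* if $\psi(t)<0$, and *reversed* if $\psi(t)>0$.

Set $a=tu+sg$ with $g\sim\mathcal N(0,I)$. An upright member errs at $x+\delta$ when $a^T\delta>b$. A reversed member errs when $a^T\delta<b$. For each $\delta\ne0$, ties have probability zero.

Let $\mathrm{err}_u$ be the error function of this distribution. For $\delta\neq0$ we compare it with

$$\mathrm{err}_\circ(\delta)=\frac{q/2+\Phi\big(-b/(s\|\delta\|_2)\big)}{1+q},$$

which does not depend on $u$.

**Lemma A.4.** *Let $H=s\sqrt D/R$, and let $u$ be uniform on $\mathcal U$. For every $\delta\ne0$,*

$$\mathbb E_u|\mathrm{err}_u(\delta)-\mathrm{err}_\circ(\delta)|\le3e^{-H/2}.$$

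*Proof.* We may assume that $H\ge1$. Put $r=u^T\delta/(s\|\delta\|_2)$ and $r_0=b/(s\|\delta\|_2)$. Let $\mu$ be the signed measure $\nu-\psi(t)\,dt$ minus a unit mass at $0$. The positive part of $\psi$ has mass $q/2$, so

$$(1+q)\big(\mathrm{err}_u(\delta)-\mathrm{err}_\circ(\delta)\big)=\int\Phi(rt-r_0)\,d\mu(t).$$

The Fourier transform of $\mu$ is $(\hat\nu(\omega)-1)(1-\hat K(R\omega))$. It vanishes for $|\omega|\le1/R$ and has modulus at most $2$. We substitute

$$\Phi(v)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\omega v}{\omega}e^{-\omega^2/2}\,d\omega.$$

Fubini's theorem applies because $|\mu|$ has a finite first moment. It gives

$$\left|\int\Phi(rt-r_0)\,d\mu(t)\right|\le\frac2\pi\int_{1/(R|r|)}^\infty\frac{e^{-\omega^2/2}}\omega\,d\omega.$$

By Hoeffding's inequality, $|u^T\delta|\le\sqrt{H/D}\,\|\delta\|_2$ except with probability $2e^{-H/2}$. In that case $1/(R|r|)\ge\sqrt H$, and the right side is at most $e^{-H/2}$. ∎

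*Proof of Theorem 4.2(a).* Take $b=1$. The clean error is $q/(2+2q)\le\eta/2$ for every $u$, and we give $\mathrm{err}_\circ(0)$ this value. By Chebyshev's inequality,

$$\mathrm{err}_u(u)\ge\frac{(1-\gamma)(1-s^2)}{1+q}\ge1-3\gamma,$$

while $\mathrm{err}_\circ(\delta)\le\eta/2+s^2\kappa^2\le3\gamma/2$ whenever $\|\delta\|_2\le\kappa$.

Run the attack against an oracle with error function $\mathrm{err}_\circ$, and add one final query at its output. These queries are independent of $u$. Couple this run with a run against $\mathrm{err}_u$, using the same internal randomness and the same uniform variable for each answer. By Lemma A.4, the runs diverge with probability at most $3(N+1)e^{-H/2}$. The average error against $\mathrm{err}_u$ is therefore at most $3\gamma/2+3(N+1)e^{-H/2}$. Here $H/2=c\gamma\sqrt{\eta D}/\kappa$.

To obtain a finite REC, sample $M'$ members and let $M'\to\infty$. With probability tending to one, the clean error is at most $\eta$ and $\mathrm{opt}\ge1-4\gamma$. By Lemma A.2, the average error of the attack changes by $o(1)$. Hence some finite REC has all the stated properties. ∎

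*Proof of Theorem 4.2(b).* Use the construction with $\eta=\gamma$, $\kappa=1$ and $b=0$. Then $\mathrm{err}_\circ(\delta)=1/2$ for every $\delta\ne0$. Each member errs when $\tilde a^T\delta>0$, where $\tilde a=a$ for an upright member and $\tilde a=-a$ for a reversed one.

Replace this condition by $\tilde a^T\delta>b'$, where $0<b'\le1$, and set $\mathrm{err}_\circ(0)=0$. The ensemble is now unanimous, and its error at $u$ is still at least $1-3\gamma$. As $b'\downarrow0$, its error converges to $\mathrm{err}_u(\delta)$ at each $\delta\ne0$. The run against $\mathrm{err}_\circ$ does not depend on $b'$. By bounded convergence, the coupling bound therefore changes by $o(1)$. Fix a sufficiently small $b'$ and pass to a finite REC as in part (a). ∎

### A.4 Proof of Theorem 5.1

In this subsection the REC is unanimous. Of $m$ we use only that $\dim\operatorname{span}\{a_i\}\le m\le D$. We analyze $\mathsf{Mult}$ first, then $\mathsf{Cov}$, and then one phase.

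**Lemma A.5.** *Let $S\succ0$, and write $\mathsf{Mult}(S,z)=W(S)z+b+e$, where $b$ is deterministic and $\mathbb Ee=0$. For all $u$,*

$$\mathbb E\exp(u^Te)\le\exp\left(2\rho^2\|K'\|_1^2\|u\|^2_{S^{-1}}/n\right).$$

*If $|a_i^Tz|\le\rho\sqrt{1+s_i}/(2\sqrt\Lambda)$ for every $i$, then also $|u^Tb|\le\rho e^{-\Lambda}\|u\|_{S^{-1}}$ for all $u$.*

*Proof.* Symmetrization and convexity give $\mathbb E\exp(u^T(X-\mathbb EX))\le\mathbb E\cosh(2u^TX)$. Moreover, $|u^TX|\le\rho\|K'\|_1|u^TS^{-1}g|$, and $u^TS^{-1}g\sim\mathcal N(0,\|u\|^2_{S^{-1}})$. Averaging $n$ copies proves the first claim.

For fixed $\delta$, Gaussian integration by parts and (1) give

$$\begin{aligned}\mathbb E[\mathsf{Probe}(g+\delta)S^{-1}g]&=\nabla_\delta\,\frac12\sum_i\alpha_i\left(1-\frac{e^{-(a_i^T\delta)^2/(2+2s_i)}}{\sqrt{1+s_i}}\right)\\&=\sum_i\alpha_ih'(s_i)\,(a_i^T\delta)\,e^{-(a_i^T\delta)^2/(2+2s_i)}\,a_i.\end{aligned}$$

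Put $t_i=a_i^Tz/(\rho\sqrt{1+s_i})$. Setting $\delta=\theta z/\rho$ and integrating over $\theta$ yields

$$\mathbb EX=\sum_i\alpha_ih'(s_i)\chi(t_i)\,a_ia_i^Tz,$$

where

$$\chi(t)=-\int K'(\theta)\,\theta e^{-\theta^2t^2/2}d\theta=\int K(\theta)(1-\theta^2t^2)e^{-\theta^2t^2/2}d\theta=\mathbb E[Z^2\hat K(tZ)].$$

If $|t|\le1/(2\sqrt\Lambda)$, then Cauchy–Schwarz gives

$$0\le1-\chi(t)\le\big(3\Pr\{|Z|>2\sqrt\Lambda\}\big)^{1/2}\le3e^{-\Lambda}.$$

Finally, $h'(s_i)|a_i^Tu||a_i^Tz|\le\frac12\rho|t_i|\,\|u\|_{S^{-1}}\le\frac\rho4\|u\|_{S^{-1}}$. Summing over $i$ bounds $|u^Tb|$. ∎

Within a phase, put $W_j=W(S_j)$ and $A_j=Q_{j+1}^{-1}W_j$. The matrices $S_j$ and $Q_j$ are nondecreasing in $j$, while $W_j$ and $\Sigma_j$ are nonincreasing. If the products were exact, $d_j$ and $d_j+\xi_j$ would have covariances $V_j$ and $\Gamma_j$, where

$$V_0=0,\qquad\Gamma_j=V_j+\Sigma_j,\qquad V_{j+1}=A_j\Gamma_jA_j^T.$$

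With $P_{j,l}=A_{j-1}\cdots A_l$ and $P_{j,j}=I$, we have

$$\Gamma_j=\sum_{l=0}^jP_{j,l}\Sigma_lP_{j,l}^T.\tag{2}$$

Let $\mathcal V$ consist of the vectors $a_i$ and the $D$ coordinate vectors.

**Lemma A.6.** *Condition on the history before a call $\hat V=\mathsf{Cov}(t)$, and define $V_t$ and $\Sigma_t$ using the current $Q_t$. Suppose that*

$$\|a_i\|^2_{\Gamma_j}\le5T\|a_i\|^2_{S_j}\qquad\text{for all }i\text{ and all }j<t.\tag{3}$$

*Then, except with probability $C\Lambda T|\mathcal V|e^{-\Lambda/16}$, every $u\in\mathcal V$ satisfies*

$$\|u\|^2_{\hat V}\le5\|u\|^2_{V_t}+\frac mD\|u\|^2_{\Sigma_t},\qquad\|u\|^2_{V_t}\le5\|u\|^2_{\hat V}+\frac mD\|u\|^2_{\Sigma_t}.\tag{4}$$

*Proof.* After conditioning, the matrices $A_j$ are deterministic. Consider one run. Let $\bar d_j$ be the exact iterate driven by the same vectors $\xi_j$, so that $\bar d_j\sim\mathcal N(0,V_j)$. Let $e_l$ and $b_l$ be the noise and bias of the $l$-th product, each multiplied by $Q_l^{-1}$. Then

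$$d_j-\bar d_j=\sum_{l=1}^jP_{j,l}(e_l+b_l).$$

Since $S_{l-1}\succeq\Sigma_l$, every $u\in\mathbb R^D$ satisfies

$$\|Q_l^{-1}u\|_{S_{l-1}^{-1}}\le\frac m\beta\|u\|_{\Sigma_l}.\tag{5}$$

The $e_l$ are martingale differences, and the first bound of Lemma A.5 holds for every input $z$. By (2), (5) and the choice of $n$,

$$\mathbb E\exp\Big(u^T\sum_{l=1}^jP_{j,l}e_l\Big)\le\exp\left(\frac{m\|u\|^2_{\Gamma_j}}{1600\Lambda D}\right)\qquad\text{for all }u\in\mathbb R^D.$$

Hence, except with probability $CT|\mathcal V|e^{-\Lambda/2}$, all $u\in\mathcal V$ satisfy

$$\Big|u^T\sum_{l=1}^jP_{j,l}e_l\Big|\le\frac1{20}\sqrt{\frac mD}\,\|u\|_{\Gamma_j}\quad(j\le t),\qquad|u^T(\bar d_j+\xi_j)|\le\sqrt\Lambda\,\|u\|_{\Gamma_j}\quad(j<t).$$

On this event, we show by induction that the bias bound of Lemma A.5 applies to every product. Suppose that it applies to the first $j$ products. By (2), (5) and Cauchy–Schwarz,

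$$\Big|u^T\sum_{l=1}^jP_{j,l}b_l\Big|\le\sqrt T\rho e^{-\Lambda}\frac m\beta\|u\|_{\Gamma_j}\le\frac1{20}\sqrt{\frac mD}\,\|u\|_{\Gamma_j},$$

provided that $C_1$ is large. Consequently,

$$|u^T(d_j-\bar d_j)|\le\frac1{10}\sqrt{\frac mD}\,\|u\|_{\Gamma_j}\qquad(u\in\mathcal V).\tag{6}$$

If $j<t$, then (3) gives

$$|a_i^T(d_j+\xi_j)|\le2\sqrt\Lambda\,\|a_i\|_{\Gamma_j}\le2\sqrt{5T\Lambda}\,\|a_i\|_{S_j}\le\frac{\rho}{2\sqrt\Lambda}\|a_i\|_{S_j}.$$

The bias bound thus applies to the next product. This completes the induction and proves (6) for $j=t$.

Take a union bound over the $\Lambda$ runs, and let $\bar V$ be the average of $\bar d_t\bar d_t^T$. By chi-squared tail bounds, each $u$ satisfies $\frac12\|u\|^2_{V_t}\le\|u\|^2_{\bar V}\le2\|u\|^2_{V_t}$ except with probability $2e^{-\Lambda/16}$. Together with (6), this gives

$$\frac14\|u\|^2_{V_t}-\frac m{100D}\|u\|^2_{\Gamma_t}\le\|u\|^2_{\hat V}\le4\|u\|^2_{V_t}+\frac m{50D}\|u\|^2_{\Gamma_t}.$$

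Substituting $\Gamma_t=V_t+\Sigma_t$ and using $m\le D$ proves (4). ∎

The next lemma shows that power iteration tolerates the changes that LORE makes to its matrices.

**Lemma A.7.** *Let $\mu$ be the largest eigenvalue of $Q_T^{-1}W_T$. Then $\operatorname{tr}(Q_TV_T)\ge(\beta/m)\mu^{2T}$.*

*Proof.* Assume that $\mu>0$. Choose $u_T$ with $\|u_T\|_{Q_T}=1$ and $\|u_T\|^2_{W_T}=\mu$. Going backwards, define $u_j=Q_j^{-1}W_ju_{j+1}$. We claim that

$$\|u_j\|^2_{W_j}\ge\mu\|u_j\|^2_{Q_j}\qquad\text{and}\qquad\|u_j\|_{Q_j}\ge\mu^{T-j}.$$

Assume this for $j+1$, and write $u=u_{j+1}$. Cauchy–Schwarz and $W_j\succeq W_{j+1}$ give

$$\|u_j\|_{Q_j}\|u\|_{Q_j}\ge\|u\|^2_{W_j}\ge\mu\|u\|^2_{Q_{j+1}}.$$

Since $Q_j\preceq Q_{j+1}$, it follows that $\|u_j\|_{Q_j}\ge\mu\|u\|_{Q_{j+1}}$. This is the second claim.

The operator $Q_j^{-1}W_j$ is self-adjoint and nonnegative in the $Q_j$ inner product. Its moments $\pi_k=u^TQ_j(Q_j^{-1}W_j)^ku$ are therefore log-convex in $k$. Hence

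$$\frac{\|u_j\|^2_{W_j}}{\|u_j\|^2_{Q_j}}=\frac{\pi_3}{\pi_2}\ge\frac{\pi_1}{\pi_0}\ge\mu,$$

which is the first claim.

Finally, $A_j^TQ_{j+1}u_{j+1}=Q_ju_j$, so $P_{T,0}^TQ_Tu_T=Q_0u_0$. Since $V_T\succeq P_{T,0}\Sigma_0P_{T,0}^T$,

$$\operatorname{tr}(Q_TV_T)\ge\|Q_Tu_T\|^2_{V_T}\ge\|Q_0u_0\|^2_{\Sigma_0}=\frac\beta m\|u_0\|^2_{Q_0}\ge\frac\beta m\mu^{2T}.\qquad∎$$

Write $|Q|^*=\max_{\|\delta\|_p\le1}\|\delta\|_Q^2$. For diagonal $Q$, this is the largest entry if $p=2$, and the trace if $p=\infty$.

**Lemma A.8.** *Suppose that a phase starts with $W(S)\preceq2Q$ and $|Q|^*\le\lambda$. Suppose also that (4) holds in each of its calls for which (3) holds. Then:*

1. *$W(S_T)\preceq2Q_T$ and $|Q_T|^*\le3\lambda/4$.*
2. *The phase increases $|S^{\rm out}|_p$ by at most $C/\lambda$ if $p=2$, and by at most $CT/\lambda$ if $p=\infty$.*
3. *$G(S+\Sigma_0)-G(S)\le4\beta$.*

*Proof.* We first check that (3) holds in every call. If (4) holds for $\hat V_j$, then

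$$\|a_i\|^2_{\Gamma_j}\le5\|a_i\|^2_{\hat V_j}+2\|a_i\|^2_{\Sigma_j}\le5T\|a_i\|^2_{S_j},\tag{7}$$

because $S_j\succeq\Sigma_j+\hat V_j/T$. This also holds for $j=0$, with $\hat V_0=0$. By induction, (3), (4) and (7) hold throughout the phase.

We have $W_j\preceq W(S)\preceq4Q_0\preceq4Q_j$, and both $W_j$ and $W(S)$ have rank at most $m$. Hence $\operatorname{tr}(W_j\Sigma_j)\le4\beta$ and $\operatorname{tr}(W(S)\Sigma_0)\le4\beta$. The second inequality and Lemma A.1 prove part 3.

**Bounding the iterates by the gain in $G$.** Put $\Delta_0=0$ and $\Delta_j=G(S_j)-G(S_{j-1})$, so that $\sum_j\Delta_j\le1$. Lemma A.1 gives $\operatorname{tr}(W_j\hat V_j)\le T\Delta_j$. Since $W_j$ is a nonnegative combination of the matrices $a_ia_i^T$, the first inequality in (7) implies

$$\operatorname{tr}(W_j\Gamma_j)\le5T\Delta_j+8\beta.$$

Also $W_{t-1}Q_t^{-1}W_{t-1}\preceq4W_{t-1}$. Therefore

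$$\operatorname{tr}(Q_tV_t)\le20T\Delta_{t-1}+32\beta,\qquad\sum_{t=1}^T\operatorname{tr}(Q_tV_t)\le21T.\tag{8}$$

Lemma A.7 and the choice of $T$ now give $\mu^{2T}\le21Tm/\beta\le T2^T\le4^T$. This proves $W_T\preceq2Q_T$.

Applying (4) to the coordinate vectors gives $\operatorname{tr}(Q_t\hat V_t)\le5\operatorname{tr}(Q_tV_t)+\beta$. Hence

$$\sum_{t=1}^T\operatorname{tr}(Q_t\hat V_t)\le106T.\tag{9}$$

**Case 1: $p=2$.** All the $Q_t$ equal $qI$ for one number $q\in[\lambda/8,5\lambda/8]$. This completes part 1. By (9), the trace added to $S^{\rm out}$ is at most $848/\lambda$.

**Case 2: $p=\infty$.** Let $V_t'$ be the exact covariance for the first call of round $t$, in which $Q_t=Q_{t-1}$. The derivation of (8) and (9) applies to these calls as well. It gives $\sum_t\operatorname{tr}(Q_{t-1}\hat V_t')\le106T$. Since $\sqrt v-1\le v/4$,

$$\operatorname{tr}Q_T\le\operatorname{tr}Q_0+\frac{106T}{4B}\le\frac{5\lambda}8+\frac\lambda8.$$

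This completes part 1.

Next, $[Q_j]_{kk}\ge\lambda/(8D)$, so $\frac mD[\Sigma_j]_{kk}\le8\beta/\lambda$. The update of $Q_t$ and (4) imply

$$[V_t]_{kk}=\frac{[V_t']_{kk}}{\max\{1,[\hat V_t']_{kk}/B\}}\le5B+\frac{8\beta}\lambda.$$

Applying (4) to the second call gives $[\hat V_t]_{kk}\le25B+48\beta/\lambda\le26B$. This proves part 2. ∎

*Proof of Theorem 5.1.* LORE makes at most

$$N=2JT^2\Lambda n=O\big(Dm\gamma^{-2}\ln^{10}(D/\gamma)\big)$$

queries. The rest of its work is polynomially many matrix operations.

Suppose first that the REC has at most $M'=\lceil10(N+1)^2/\gamma\rceil$ members. Then $|\mathcal V|$ is bounded by a fixed polynomial in $D/\gamma$ and $\Lambda$. For large $C_1$, the failure probabilities of Lemma A.6 over all $2JT$ calls sum to at most $\gamma/10$. Assume that no failure occurs.

By Lemma A.1, the conditions $W(S)\preceq2Q$ and $|Q|^*\le\lambda$ hold initially. Lemma A.8 preserves them. At the end $\lambda\le\gamma^3/32$, so $U(S)\le4\lambda\le\gamma^3/8$ and

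$$G(S)\ge\mathrm{opt}-\gamma/2.$$

The matrix $S^{\rm out}$ is obtained from $S$ by omitting the increment $\Sigma_0$ of each phase. By concavity of $h$, omitting increments can only increase the gain in $G$ from each remaining increment. The omitted increments gained at most $4\beta J=\gamma/25$ in total. Hence $G(S^{\rm out})\ge\mathrm{opt}-0.54\gamma$.

The values of $1/\lambda$ over the phases sum to at most $128\gamma^{-3}$. Thus $|S^{\rm out}|_2=O(\gamma^{-3})$ if $p=2$, and $|S^{\rm out}|_\infty=O(T\gamma^{-3})$ if $p=\infty$. The assumption on $\kappa$ makes $c_p|S^{\rm out}|_p/(2\kappa^2)\le\gamma/4$. By Lemma A.1, and allowing for the failure event, the expected error is at least $\mathrm{opt}/2-0.62\gamma$.

For an arbitrary unanimous REC, sample $M'$ members from it. The sampled REC is unanimous, and its vectors $a_i$ span a space of dimension at most $m$. Its expected optimum is at least $\mathrm{opt}$, since $\delta^*$ is still available. Lemma A.2 transfers the guarantee to the original REC at a further cost of $\gamma/10$. ∎

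### A.5 Proof of Theorem 5.2

We use a polynomial derived from the Fejér kernel.

**Lemma A.9.** *For every integer $k\ge2$ there is a polynomial $P(t)=\sum_{j=1}^{k-1}P_jt^{2j}$ with $\sum_j|P_j|\le6^k$ such that*

$$\tfrac1{10}\min\{k^2t^2,1\}\le P(t)\le\min\{k^2t^2,1\}\qquad(|t|\le1).$$

*Proof.* For $t=\sin\phi$ with $0\le\phi\le\pi/2$, set

$$P(t)=1-\left(\frac{\sin k\phi}{k\sin\phi}\right)^2=\frac4{k^2}\sum_{j=1}^{k-1}(k-j)\sin^2j\phi.$$

Here $2\sin^2j\phi=1-(-1)^j\mathcal T_{2j}(t)$, where $\mathcal T_{2j}$ is the Chebyshev polynomial. The absolute values of its coefficients sum to at most $(1+\sqrt2)^{2j}\le6^j$. This gives the bound on the $P_j$.

Clearly $P\le1$. The inequality $P\le k^2t^2$ follows from $|\sin j\phi|\le jt$ and $\sum_j(k-j)j^2=k^2(k^2-1)/12$.

If $k\phi\le\pi/2$, then $\sin j\phi\ge2jt/\pi$, and the same sum gives $P\ge k^2t^2/\pi^2$. Otherwise $k\sin\phi\ge k\sin(\pi/(2k))\ge\sqrt2$, so $P\ge1/2$. ∎

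*Proof of Theorem 5.2.* Set

$$\theta^2=\max\left\{\frac{40\eta}{\gamma^3},\frac1D\right\}\le1,\qquad\zeta=\frac{\theta^2\gamma^3}{40}\ge\eta,\qquad r^2=\frac{\gamma\kappa^2}{2c_p}\ge1,\qquad k=1+\left\lceil\frac{\theta\sqrt D}r\right\rceil.$$

The attack starts from $S=r^2D^{-2/p}I$ and only increases $S$. Thus $\|\delta\|_{S^{-1}}\le\sqrt D\|\delta\|_p/r$ at all times. Define

$$t_i(\delta)=\frac{\theta\,a_i^T\delta}{k\sqrt{1+s_i}},\qquad F(\delta)=\sum_i\frac{\alpha_i\sigma_i}{\sqrt{1+s_i}}P(t_i(\delta)).$$

Then $|t_i(\delta)|\le\|\delta\|_p$. Let $F^+$ be the part of the sum with $\sigma_i=1$. On the unit ball, $F^+-\eta\le F\le F^+$.

In each of $\lceil4/\zeta\rceil$ rounds, the attack finds a $\delta$ that maximizes $F$ over the unit ball to within $2\zeta$. It then adds $\theta^2\delta\delta^T$ to $S$. After the last round it outputs $\mathsf{Round}(S)$.

**Progress.** Suppose that $U(S)>\gamma^3$. For $i\in I^*$ we have $k^2t_i(\delta^*)^2\ge\theta^2/(1+s_i)$. Lemma A.9 gives $F^+(\delta^*)\ge\theta^2U(S)/10>4\zeta$. The chosen $\delta$ therefore satisfies $F^+(\delta)\ge F(\delta)\ge\zeta$. Since $h(v)\ge\frac14\min\{v,1\}$, the update increases $G$ by

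$$\sum_{\sigma_i=1}\frac{\alpha_i}{\sqrt{1+s_i}}\,h\big(k^2t_i(\delta)^2\big)\ge\frac{F^+(\delta)}4\ge\frac\zeta4.$$

As $0\le G<1$, this cannot happen in every round. Since $U$ never increases, the final matrix has $U(S)\le\gamma^3$. Its size is $|S|_p\le r^2+161\gamma^{-3}$. By Lemma A.1, the expected error is at least

$$\frac{\mathrm{opt}}2-\frac\gamma2-\frac\gamma4-\frac\gamma8.$$

It remains to carry out the maximizations with total failure probability at most $\gamma/8$.

**Estimating $F$.** Draw $z\sim\mathcal N(0,S)$ and put $Y=\mathsf{Probe}(z)$. For $\delta\ne0$ in the unit ball, let

$$\xi=\frac{\delta^TS^{-1}z}{\|\delta\|_{S^{-1}}}\sim\mathcal N(0,1),\qquad\omega=\frac{\theta\|\delta\|_{S^{-1}}}k\le1.$$

Reweighting by $e^{v\xi-v^2/2}$ shifts the mean of $z$ by $v\delta/\|\delta\|_{S^{-1}}$. Hence

$$\mathbb E\left[e^{v\xi-v^2/2}e^{-(a_i^Tz)^2/2}\right]=\frac1{\sqrt{1+s_i}}\exp\left(-\frac{v^2t_i(\delta)^2}{2\omega^2}\right).$$

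Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Comparing the coefficients of $v^{2j}$ gives

$$\mathbb E\left[\mathrm{He}_{2j}(\xi)\,e^{-(a_i^Tz)^2/2}\right]=\frac{(-1)^j(2j-1)!!}{\sqrt{1+s_i}}\left(\frac{t_i(\delta)}\omega\right)^{2j}.$$

Since $\mathbb E\,\mathrm{He}_{2j}(\xi)=0$ for $j\ge1$, equation (1) shows that

$$\hat F(\delta)=-2Y\sum_{j=1}^{k-1}\frac{(-1)^jP_j\,\omega^{2j}}{(2j-1)!!}\,\mathrm{He}_{2j}(\xi)$$

is an unbiased estimate of $F(\delta)$. We have $|Y|\le1$ and $(2j)!/((2j-1)!!)^2\le2j$. By orthogonality of the Hermite polynomials, $\mathbb E\hat F(\delta)^2\le8k\,36^k$. The samples $(z,Y)$ do not depend on $\delta$, so the same samples serve for every $\delta$.

Markov's inequality for polynomials gives $|P'|\le4k^2$ on $[-1,1]$. Thus $F$ is $4k^2$-Lipschitz on the unit ball. Take a $\zeta/(4k^2)$-net of the ball with at most $(12k^2/\zeta)^D$ points. With

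$$O\big(k\,36^k\zeta^{-2}D\ln(k/\zeta)\big)$$

samples, the median of means estimates $F$ to within $\zeta/2$ on the whole net, except with probability $\gamma\zeta/40$. The net point with the largest estimate maximizes $F$ to within $2\zeta$. There are at most $5/\zeta$ rounds, so the total failure probability is at most $\gamma/8$.

Finally, $1/\zeta\le40D/\gamma^3$ and $k=O\big(1+\sqrt{c_p\eta D}/(\gamma^2\kappa)\big)$. This gives the stated number of queries. ∎

### A.6 Proof of Corollary 5.3

The upper bound is Theorem 5.2. Since $\kappa\le D^{1/4}$ and $D$ is large, Theorem 4.1 gives $N^*\ge cD$.

If $\eta>0$, apply Theorem 4.2(a) with $1/20$ in place of $\gamma$. On the resulting REC, a $(\kappa,\gamma)$-consistent attack has expected error at least $0.4-0.1=0.3$. Hence

$$3(N^*+1)\,e^{-c\sqrt{\eta D}/\kappa}\ge0.2.$$

The two lower bounds together give $\ln N^*=\Omega\big(\ln D+\sqrt{\eta D}/\kappa\big)$. ∎
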